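# Distributed Resource Allocation With Nonconvex Time-Varying Cost Functions: Tight Bounds on the Gap to the Global Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely $N$ agents can follow the globally optimal cost of a nonconvex time-varying resource allocation problem while remaining feasible at all times. The agents have compact convex operating ranges, need time $h$ to cross them, and share $m<N$ fixed linear constraints satisfying Slater's condition. Each cost is within $\rho$ of its convex envelope and drifts at rate at most $\sigma_1$. We assume that each agent can globally minimize its own cost plus a price term, and that the finitely many neighbor exchanges following a sample take time at most $h$. The best peak gap that can be guaranteed is then $\Theta(m\rho+N\sqrt{\rho\sigma_1h}+N\sigma_1h)$. A distributed algorithm attains it without prediction or knowledge of $\sigma_1$, while the lower bound holds even for a centralized controller that knows the future. As $\sigma_1h\to0$, the best guarantee tends to exactly $(m+1)\rho$. If the second time derivatives are bounded, the same algorithm has an order-optimal time-averaged gap, up to an additive $O(m\rho)$. In contrast, every algorithm given by a Filippov-type differential inclusion with linear growth has a solution with peak gap at least $N\rho$, for even $N$ and some arbitrarily slow quadratic costs.**

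***Index Terms*—Distributed algorithms, nonconvex optimization, resource allocation, Shapley–Folkman lemma, time-varying cost functions.**

## I. Introduction

In time-varying resource allocation, networked agents must meet a common demand at least cost while their cost functions change. Wang, Sun, and Ren [1] showed that prediction–correction combined with signum consensus tracks the optimal allocation with vanishing error. Their costs are quadratic, with positive Hessians that are either identical or constant. Related finite-time and fixed-time designs appear in [2] and [3], and the latter admits nonquadratic costs with nonidentical Hessians.

These methods equalize marginal costs, which certifies optimality only under convexity. Valve-point effects, economies of scale, and inefficient partial loading all violate convexity. For nonconvex time-varying problems, a Karush–Kuhn–Tucker trajectory can be tracked locally [4], and under additional conditions the time variation helps to escape spurious minima [5]. For static separable problems, much more is known. The Shapley–Folkman lemma bounds the duality gap independently of the number of agents [6], and allocations with such guarantees can be computed [7]–[9].

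Solving the static problem repeatedly is not enough. A small change in the costs can require every agent to move to a different local minimum. A physical trajectory must pass through the expensive points in between, at limited speed and without violating the demand. If all agents cross together, the excess cost is proportional to $N$.

This article determines the price of these crossings. Under Assumptions 1 and 2 below, we give a distributed algorithm with peak gap $O(m\rho+N\sqrt{\rho\sigma_1h}+N\sigma_1h)$ (Theorem 1). When the second time derivatives are bounded, the exponent of $h$ in its time-averaged gap improves from $1/2$ to $2/3$. A second algorithm attains the sharp constant $(m+1)\rho$ in the limit of slow variation (Theorem 2). Matching lower bounds follow from the quadratic costs of [1] with negative Hessians (Theorem 3). Finally, differential inclusions of the kind used in [1] cannot guarantee a peak gap below $N\rho$, however large their gains (Theorem 4).

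Comparison with the literature: The results in [1]–[3] give exact tracking for convex problems, whereas Theorem 3 shows that a positive gap is unavoidable here. Unlike [4] and [5], we compare with the global optimum at every instant, from any feasible start, with no condition on the local minima. Unlike [6]–[9], we bound the cost along a continuous, rate-limited trajectory. To our knowledge, no global guarantee of this kind was available, even for centralized control.

Several tools are borrowed. Lemma 1 is linear-dependence rounding [10], organized on a tree as in [11]. Lemma 2 adapts the proof of the Steinitz lemma in [12], and Lemma 3 uses the cutting-plane method [13]. Matching effort to the current loss resembles speed scaling [14]. Qualitative obstructions to regulating a system to a disconnected set without logic variables are known [15].

## II. Preliminaries

### A. Notation and Graph Theory

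Let $\mathcal I=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ and $\mathbf 0$ are the vectors of ones and zeros. For $s\in[0,1]^N$, let $U(s)=\{i:s_i>0\}$. An entry of $s$ is *fractional* if it lies in $(0,1)$.

The agents communicate over a fixed connected undirected graph with a chosen rooted spanning tree. A *sweep* sends one message up each tree edge and then one message down it. Sums of local quantities can be computed in one sweep.

### B. Distributed Rounding Algorithms

Suppose that agent $i$ holds a finitely supported probability distribution $\mu_i$. Each of its atoms carries a *feature* in $\mathbb R^r$ and a real *cost*. The total feature and total cost of $\mu=(\mu_i)_{i\in\mathcal I}$ are the sums of the agents' expected values. Agent $i$ is *split* if $\mu_i$ has more than one atom. The number of split agents is at most
$$\operatorname{ex}(\mu)=\sum_{i=1}^N\big(|\operatorname{supp}\mu_i|-1\big).$$

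A *null direction* at $\mu$ is a change of the weights on the supports that sums to zero for each agent and preserves the total feature. Counting equations gives
$$\dim\{\text{null directions at }\mu\}\ge \operatorname{ex}(\mu)-r. \tag{1}$$
We call $\mu$ *extreme* if its only null direction is zero. In that case $\operatorname{ex}(\mu)\le r$.

*Lemma 1:* One sweep, with $O(r^2)$ numbers per message, turns any $\mu$ into an extreme $\mu'$ with the same total feature, no larger total cost, and $\operatorname{supp}\mu_i'\subseteq\operatorname{supp}\mu_i$ for all $i$.

*Proof:* See Appendix A. ∎

The next lemma schedules a collective move so that few agents are in transit at once. Let $d_1,\dots,d_N\in\mathbb R^m$ sum to zero. Call $s\in[0,1]^N$ *admissible* if $\sum_i s_id_i=0$, the sum $\sum_i s_i$ is an integer, and at most $m+1$ entries are fractional. Both $\mathbf 1$ and $\mathbf 0$ are admissible.

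*Lemma 2:* Given an admissible $s$ and an integer $k\ge1$, two sweeps produce an admissible $s^+$ such that

1. either $s^+=\mathbf 0$ or $|U(s^+)|\le|U(s)|-k$;
2. $s_i=s_i^+\in\{0,1\}$ for all but at most $3m+k+2$ agents.

*Proof:* See Appendix B. ∎

### C. Convex Relaxation and Problem Formulation

Agent $i$ has a compact convex set $X_i\subset\mathbb R^{n_i}$, a matrix $A_i\in\mathbb R^{m\times n_i}$ with $m\ge1$, and a cost $f_i$. Write $F(x,t)=\sum_i f_i(x_i,t)$ and consider
$$F^*(t)=\min_{x_i\in X_i}F(x,t)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b. \tag{2}$$
A trajectory must be feasible at all times, be absolutely continuous, and obey the ramp limits
$$\|\dot x_i(t)\|\le \operatorname{diam}(X_i)/h,\qquad i\in\mathcal I. \tag{3}$$
Its *gap* is $e(t)=F(x(t),t)-F^*(t)$. Its *peak gap* is $\limsup_{t\to\infty}e(t)$, and its *mean gap* is $\limsup_{T\to\infty}T^{-1}\int_0^Te(t)\,dt$.

*Assumption 1:* Each $f_i$ is continuous on $X_i\times\mathbb R$. There are $\rho,\sigma_1>0$ such that
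$$f_i\Big(\sum_l\theta_lu_l,t\Big)\le\sum_l\theta_lf_i(u_l,t)+\rho$$
for every finite convex combination of points $u_l\in X_i$, and $|f_i(u,t)-f_i(u,t')|\le\sigma_1|t-t'|$ for all $u\in X_i$.

*Assumption 2:* The demand $b$ lies in the relative interior of $\sum_iA_iX_i$, and $x(0)$ is feasible. The agents share a clock and know $m$, $\rho$, and $h$. Agent $i$ can globally minimize $f_i(u,t)+\lambda^TA_iu$ over $u\in X_i$ for any price $\lambda$ and any sampled time $t$. The finitely many sweeps and computations that follow a sample finish within time $h$.

For the quadratic cost $\frac12a_i(t)x_i^2+c_i(t)x_i$ on an interval of length $l_i$, the first condition in Assumption 1 reads $\rho\ge(-a_i(t))_+l_i^2/8$. The Hessians may thus be nonidentical, time varying, and of either sign. A term depending only on $t$ does not affect the gap and can be dropped.

A *plan* is a family $\mu=(\mu_i)$ of finitely supported distributions on the sets $X_i$ whose means $\bar\mu_i$ satisfy $\sum_iA_i\bar\mu_i=b$. An atom $u$ of agent $i$ has feature $A_iu$. Plans are only a bookkeeping device: the physical allocation is $\bar\mu$. Define
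$$\ell(\mu,t)=\sum_i\int f_i(u,t)\,d\mu_i(u),\qquad D(t)=\inf_\mu\ell(\mu,t),\qquad R(\mu,t)=\ell(\mu,t)-D(t).$$
Then $D\le F^*$ and $R\ge0$. Under Assumption 1, $D$ is $N\sigma_1$-Lipschitz, $R(\mu,\cdot)$ is $2N\sigma_1$-Lipschitz, and
$$F(\bar\mu,t)-F^*(t)\le R(\mu,t)+\rho\cdot\#\{\text{split agents of }\mu\}. \tag{4}$$

*Lemma 3:* Under Assumptions 1 and 2, for any $\varepsilon>0$ and any sampled time $t$, finitely many sweeps with $O(m^2)$ numbers per message produce an extreme plan $y$ with $R(y,t)\le\varepsilon$.

*Proof:* See Appendix C. ∎

Given two plans $\alpha$ and $\beta$, put $d_i=A_i(\bar\alpha_i-\bar\beta_i)$, so that $\sum_id_i=0$. Define the blend $\mu(s)$ by $\mu_i(s)=s_i\alpha_i+(1-s_i)\beta_i$. The schedule of Lemma 2 never looks at the costs, yet it controls them at all times.

*Lemma 4:* Suppose that Assumption 1 holds. If $s\in[0,1]^N$ and $\sum_is_id_i=0$, then $\mu(s)$ is a plan and
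$$R(\mu(s),t)\le R(\alpha,t)+R(\beta,t)\quad\text{for every }t. \tag{5}$$
If $\alpha$ and $\beta$ are extreme and $s'$ lies on the segment from $s$ to $s^+$ in Lemma 2, then
$$F(\bar\mu(s'),t)-F^*(t)\le R(\alpha,t)+R(\beta,t)+(5m+k+2)\rho. \tag{6}$$

*Proof:* Both $\mu(s)$ and $\mu(\mathbf 1-s)$ meet the demand. Their values of $R$ are therefore nonnegative, and they add up to $R(\alpha,t)+R(\beta,t)$. This proves (5). A split agent of $\mu(s')$ is split in $\alpha$, split in $\beta$, or one of the exceptions in Lemma 2. There are at most $2m+(3m+k+2)$ such agents, so (6) follows from (4). ∎

## III. Main Results

### A. Distributed Time-Varying Resource Allocation With Nonconvex Costs

*1) Algorithm 1, With Adaptive Batch Size:* The agents move in phases from an old plan $\alpha$ to a newer plan $\beta$. An agent in transit adds at most $\rho$ to the cost. The batch size is chosen so that the cost of transit matches the loss from using outdated plans.

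Fix $\varepsilon>0$ and let $t_n=nh$. Initially $s=\mathbf 0$, the plan $\beta$ consists of point masses at $x(0)$, and $x(t)=x(0)$ on $[0,h]$. At each sample $t_n$, $n\ge0$, the agents perform the following step.

1. Compute an extreme plan $y^n$ with $R(y^n,t_n)\le\varepsilon$ by Lemma 3.
2. If $s=\mathbf 0$, open a new phase by setting $\alpha\leftarrow\beta$, $\beta\leftarrow y^n$, and $s\leftarrow\mathbf 1$.
3. Take $k_0=N$ and, for $n\ge1$,
$$k_n=\max\left\{1,\left\lceil\frac{\max\{\ell(\alpha,t_n),\ell(\beta,t_n)\}-\ell(y^n,t_n)}{\rho}\right\rceil\right\}. \tag{7}$$
4. Obtain $s^+$ from Lemma 2 with $k=k_n$. Schedule the motion
$$\dot x_i=(s_i^+-s_i)(\bar\alpha_i-\bar\beta_i)/h,\qquad t\in[t_{n+1},t_{n+2}], \tag{8}$$
and then set $s\leftarrow s^+$.

The interval $[t_n,t_{n+1}]$ is available for the computations of step $n$.

For the mean gap we use one more assumption, which holds if $\partial^2f_i/\partial t^2\le\sigma_2$.

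*Assumption 3:* There is $\sigma_2>0$ such that $f_i(u,t)-\sigma_2t^2/2$ is concave in $t$ for all $i$ and $u\in X_i$.

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 is feasible at all times and obeys (3). For every $t\ge2h$,
$$e(t)\le(5m+3)\rho+3\varepsilon+9N\sqrt{\rho\sigma_1h}+20N\sigma_1h. \tag{9}$$
If Assumption 3 also holds, its mean gap is at most
$$(5m+3)\rho+8\varepsilon+90N(\rho^2\sigma_2h^2)^{1/3}+128N\sigma_2h^2. \tag{10}$$

*Proof:* Under (8), $x(t)=\bar\mu(s')$ with $s'$ on the segment from $s$ to $s^+$. This gives feasibility, and (3) follows from $|s_i^+-s_i|\le1$.

Call a step *terminal* if $s^+=\mathbf 0$. By Lemma 2, the batch sizes of the nonterminal steps of a phase sum to less than $N$. In particular, a phase has at most $N$ steps, and phase $0$ has one.

Let phase $j$ start at step $n_j$, and put $\tau_j=t_{n_j}$ and $R_j(t)=R(y^{n_j},t)$. The plan $y^{n_j}$ serves as $\beta$ in phase $j$ and as $\alpha$ in phase $j+1$. It is thus used at the steps
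$$\mathcal N_j=\{n_j,\dots,n_{j+2}-1\},$$
exactly two of which are terminal. For a step $n$ of a phase $j\ge1$ and $t\in[t_{n+1},t_{n+2}]$, (6) and (7) give
$$e(t)\le(5m+3)\rho+R_{j-1}(t)+R_j(t)+\max\{R_{j-1}(t_n),R_j(t_n)\}. \tag{11}$$

Fix $j\ge0$ and let $u_n=(R_j(t_n)-\varepsilon)_+$ for $n\in\mathcal N_j$. Then $u_{n_j}=0$, and $u_n\le\rho k_n$ by (7). Hence
$$\sum_{n\in\mathcal N_j\text{ nonterminal}}u_n\le2\rho N. \tag{12}$$

*Peak gap.* Let $\delta=2N\sigma_1h$ and $M=\max_{n\in\mathcal N_j}u_n$. The sequence $u_n$ starts at zero and changes by at most $\delta$ per step. So whenever $M-l\delta>0$, the term $l$ steps before the maximum exists and is at least $M-l\delta$. Discarding the two terminal steps, we obtain from (12)
$$2\rho N\ge\sum_{l\ge2}(M-l\delta)_+\ge\frac{(M-2\delta)_+^2}{2\delta}.$$
Thus $M\le M_0:=2\delta+2\sqrt{\rho N\delta}$ for every $j$. In (11), the maximum is at most $\varepsilon+M_0$, and each of $R_{j-1}(t)$ and $R_j(t)$ is at most $\varepsilon+M_0+2\delta$. Therefore
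$$e(t)\le(5m+3)\rho+3\varepsilon+6\sqrt{\rho N\delta}+10\delta,$$
which implies (9).

*Mean gap.* By Assumption 3, $\psi(t)=N\sigma_2t^2/2-D(t)$ is a supremum of convex functions. Its second derivative is therefore a nonnegative measure $\nu$. Since $D$ is $N\sigma_1$-Lipschitz,
$$\nu((t,t'))\le N\sigma_2(t'-t)+2N\sigma_1\qquad\text{for }t<t'. \tag{13}$$
The function $\psi-R_j=N\sigma_2t^2/2-\ell(y^{n_j},t)$ is convex, so the second differences of $R_j$ are at most those of $\psi$. Using $R_j(t-v)\ge0$, we get
$$R_j(t+v)\le2R_j(t)+v\,\nu((t-v,t+v))\qquad\text{for }v\ge0. \tag{14}$$

Define
$$\bar R_{j,n}=\max_{t\in[t_n,t_{n+2}]}R_j(t),\qquad w_n=4h\,\nu((t_n-6h,t_n+2h)),$$
$$Q_j=\sum_{n\in\mathcal N_j}(\bar R_{j,n}-2\varepsilon-w_n)_+.$$
We bound $Q_j$ in two ways.

First, for $n\in\mathcal N_j$, let $n'\le n$ be the last index in $\mathcal N_j$ that is nonterminal or equals $n_j$. Then $n-n'\le2$, and (14) at $t=t_{n'}$ gives $\bar R_{j,n}\le2\varepsilon+2u_{n'}+w_n$. Each $n'$ occurs at most three times, so (12) yields
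$$Q_j\le12\rho N. \tag{15}$$

Second, let $L_j=t_{n_{j+2}+1}-\tau_j$ and $I_j=(\tau_j-L_j,\tau_j+L_j)$. Applying (14) at $t=\tau_j$ gives $\bar R_{j,n}\le2\varepsilon+L_j\nu(I_j)$. Since $|\mathcal N_j|\le L_j/h$,
$$hQ_j\le L_j^2\,\nu(I_j). \tag{16}$$

We have $L_j\le(2N+1)h$. Also, each time belongs to at most three of the intervals $[\tau_j,\tau_j+L_j)$, because $n_{j+3}\ge n_{j+2}+1$.

Let $\Lambda=(\rho h/\sigma_2)^{1/3}$ and consider the phases with $\tau_j\le T$. At most $3T/\Lambda+O(1)$ of them have $L_j>\Lambda$, where $O(1)$ is independent of $T$. For these we use (15).

For the others we use (16). If $L_j\le\Lambda$ and $t\in I_j$, then $[\tau_j,\tau_j+L_j)\subset(t-\Lambda,t+2\Lambda)$. For fixed $t$, these indices thus satisfy $\sum L_j\le9\Lambda$, and so $\sum L_j^2\le9\Lambda^2$. Integrating against $\nu$ and using (13), the two classes together give
$$h\sum_{\tau_j\le T}Q_j\le\Big(\frac{36\rho Nh}{\Lambda}+9\Lambda^2N\sigma_2\Big)T+O(1)=45N(\rho^2\sigma_2h^2)^{1/3}T+O(1).$$

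Each time lies in at most eight of the intervals defining the $w_n$, so
$$h\sum_{t_n\le T}w_n\le32N\sigma_2h^2T+O(1).$$
Finally, the right side of (11) is at most $(5m+3)\rho+2\bar R_{j-1,n}+2\bar R_{j,n}$. Summing over the steps,
$$\int_0^Te\,dt\le\big((5m+3)\rho+8\varepsilon\big)T+4h\sum_{t_n\le T}w_n+2h\sum_{\tau_j\le T}Q_j+O(1).$$
This proves (10). ∎

*Remark 1:* Algorithm 1 uses no derivatives of the costs and does not know $\sigma_1$ or $\sigma_2$. Its messages contain $O(m^2)$ numbers. The number of sweeps in Lemma 3 is finite, but we make no claim that it is small.

Combining the algorithm with the feedforward term of [1, eq. (23a)] extends the peak bound to a moving demand.

*Corollary 1:* Let $b(t)=\sum_iA_ib_i(t)$, where $b_i$ is absolutely continuous and is measured by agent $i$. Suppose that, for some $\gamma,K>0$,

1. $b_i(t)\pm\dot b_i(t)/\gamma\in X_i$ for almost all $t$;
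2. the Lipschitz constant of $f_i(\cdot,t)$ times $\operatorname{diam}(X_i)$ is at most $K$;
3. Assumptions 1 and 2 hold, with $b=b(0)$.

Then a modification of Algorithm 1 is always feasible, has speeds at most $(1/h+\gamma)\operatorname{diam}(X_i)$, and satisfies (9) with $\sigma_1$ replaced by $\sigma_1+\gamma K$.

*Proof:* Let every point $u$ that agent $i$ stores at time $\tau$ move according to
$$u(t)=b_i(t)+e^{-\gamma(t-\tau)}\big(u-b_i(\tau)\big).$$
Let $x(t)$ be the mean of the blend of the moving plans, with $s$ interpolated as before.

Since $\dot u=\gamma(b_i+\dot b_i/\gamma-u)$, each point stays in $X_i$ and has speed at most $\gamma\operatorname{diam}(X_i)$. Demand residuals and the vectors $d_i$ are multiplied by a common positive factor. Hence plans remain plans, admissibility is preserved, and the starting list in Appendix C remains valid.

The cost of a moving plan is $N(\sigma_1+\gamma K)$-Lipschitz in time. Plans can be transported backward in time in the same way, using $b_i-\dot b_i/\gamma\in X_i$. So $D$ has the same Lipschitz constant. The proof of (9) uses only these facts and Lemmas 2–4. ∎

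*2) Algorithm 2, With the Sharp Constant:* For slow variation, the term $(5m+3)\rho$ dominates (9). It can be reduced by moving only along edges of the polytope of plans.

Phase $0$, the opening of phases, and the one-step delay are as in Algorithm 1. A later phase from $\alpha$ to $\beta$, opened at time $\tau$, proceeds as follows.

1. Apply Lemma 2 repeatedly with $k=1$. This gives blends $\mu^0=\alpha,\mu^1,\dots,\mu^J=\beta$ with $J\le N$.
2. Round each $\mu^l$ to an extreme plan $v^l$ by Lemma 1, using the costs at time $\tau$. Note that $v^0=\alpha$ and $v^J=\beta$.
3. Let $P_l$ be the polytope of plans supported on the sets $S_i=\operatorname{supp}\mu_i^l\cup\operatorname{supp}\mu_i^{l+1}$. The root selects a simple edge path from $v^l$ to $v^{l+1}$ in $P_l$ on which $\ell(\cdot,\tau)\le\max\{\ell(v^l,\tau),\ell(v^{l+1},\tau)\}$.
4. The agents follow the means along this path, one edge per interval of length $h$. They wait for one interval if the path has no edge.

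*Theorem 2:* Under Assumptions 1 and 2, Algorithm 2 is well defined, is feasible at all times, and obeys (3). For every $t\ge2h$,
$$e(t)\le(m+1)\rho+2\varepsilon+6\cdot4^{5m+3}N^2\sigma_1h. \tag{17}$$

*Proof:* The smallest face of $P_l$ containing a plan has the dimension of that plan's space of null directions. Hence $v^l$ and $v^{l+1}$ are vertices. By (1), every plan on an edge has at most $m+1$ split agents.

From any vertex of a polytope, an edge path along which a given linear function does not increase leads to the minimizing face. The edge graph of that face is connected. The path in item 3 therefore exists. All its points are plans, which gives feasibility, and one edge per interval gives (3).

By Lemma 2,
$$\sum_i(|S_i|-1)\le\operatorname{ex}(\alpha)+\operatorname{ex}(\beta)+3m+3\le5m+3.$$
The agents with $|S_i|>1$ thus have at most $2(5m+3)$ atoms in total, which the root can collect in one sweep. A vertex is determined by its support, so $P_l$ has at most $4^{5m+3}$ vertices. A phase therefore lasts at most $H=4^{5m+3}Nh$.

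It follows that $R(\alpha,\tau)\le\varepsilon+2N\sigma_1H$, while $R(\beta,\tau)\le\varepsilon$. By (5) and items 2 and 3, each traversed plan $\mu$ has $R(\mu,\tau)\le2\varepsilon+2N\sigma_1H$. It is used at a time $t\le\tau+H+h\le\tau+2H$, so $R(\mu,t)\le2\varepsilon+6N\sigma_1H$. Now apply (4). ∎

### B. Lower Bounds for Centralized Controllers With Full Preview

Define
$$G_1=\sqrt{\rho\sigma_1h}+\sigma_1h,\qquad G_2=(\rho^2\sigma_2h^2)^{1/3}+\sigma_2h^2.$$

*Theorem 3:* There is an absolute constant $c_0>0$ with the following property. Let $N\ge m+1$ and $\rho,\sigma_1,\sigma_2,h>0$. For each statement below, there is an instance with scalar quadratic costs, satisfying Assumptions 1 and 3 and Slater's condition, on which every feasible trajectory obeying (3) has

a) peak gap at least $(m+1)\rho$;

b) peak gap at least $c_0NG_1$;

c) mean gap at least $c_0N\min\{G_1,G_2\}$.

*Proof:* In all instances $X_i=[-1,1]$ and $b=0$. Unused agents have $A_i=0$ and $f_i=0$, and unused constraint rows are zero. The other costs have the form $\rho(1-x_i^2)\pm c(t)x_i$. They satisfy Assumptions 1 and 3 whenever $|\dot c|\le\sigma_1$ and $|\ddot c|\le\sigma_2$.

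a) Impose $x_1=\dots=x_{m+1}=:z$ and give these agents the plus sign. Let $c=\rho\sin\omega t$ with $\omega$ small. Then
$$e=(m+1)\big[\rho(1-z^2)+cz+|c|\big].$$
If $z$ vanishes at arbitrarily late times, then $e\ge(m+1)\rho$ at those times. Otherwise $z$ eventually has a constant sign, and $e\ge(m+1)\rho$ whenever $c=\rho\operatorname{sign}z$.

For b) and c), use $N'=2\lfloor N/2\rfloor$ agents with the constraint $\sum_{i\le N'}x_i=0$ and the costs $\rho(1-x_i^2)-(-1)^ic(t)x_i$. Then $F^*=-N'|c|$. With $z_i=(-1)^ix_i$, the gap is the sum of the nonnegative terms
$$e_i=\rho(1-z_i^2)+|c|-cz_i.$$

Consider a window of length $P$ containing two subintervals of length $P/4$, with $c\ge C>0$ on one and $c\le-C$ on the other. We claim that the average of $e_i$ over the window is at least
$$\min\Big\{\frac C8,\frac{3\rho h}{8P}\Big\},\qquad\text{and at least }\frac C8\text{ if }P\le\frac h2. \tag{18}$$
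If $z_i\operatorname{sign}c\le1/2$ throughout one of the subintervals, then $e_i\ge C/2$ there, and the average is at least $C/8$. Otherwise $z_i$ takes a value above $1/2$ and a value below $-1/2$. By (3), this requires $P>h/2$, and $z_i$ spends time at least $h/2$ in $[-1/2,1/2]$, where $e_i\ge3\rho/4$. This proves (18).

b) Let $c=(\sigma_1/\omega)\sin\omega t$ with $\omega\le\min\{\sigma_2/\sigma_1,1/P\}$. Every window of length $P$ centered at a zero of $c$ qualifies, with $C=\sigma_1P/8$. The choice $P=\sqrt{\rho h/\sigma_1}$ gives a peak gap of at least $N'\sqrt{\rho\sigma_1h}/64$. The choice $P=h/2$ gives at least $N'\sigma_1h/128$. Take the larger.

c) Let $G=\frac12\min\{G_1,G_2\}$. If $G\le\rho$, then $G^2\le\rho\sigma_1h$ and $G^3\le\rho^2\sigma_2h^2$, and we take $P=\rho h/G$. If $G>\rho$, then $G\le\sigma_1h$ and $G\le\sigma_2h^2$, and we take $P=h/2$. In both cases $\sigma_1P\ge G/2$ and $\sigma_2P^2\ge G/4$.

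Hence $c=2C\sin(2\pi t/P)$ with $C=G/(32\pi^2)$ satisfies both derivative bounds. Every period $[lP,(l+1)P]$ is a qualifying window, and (18) gives a mean gap of at least $N'C/8$. ∎

*Remark 2:* For $N>m$, Theorem 1 with $\varepsilon\le\rho$ and Theorem 3 show that the best guaranteed peak gap is $\Theta(m\rho+NG_1)$, with absolute constants. By Theorems 2 and 3, it tends to exactly $(m+1)\rho$ as $\sigma_1h\to0$ with $N$, $m$, and $\rho$ fixed. Under Assumption 3, the mean gap of Algorithm 1 is $O(m\rho+N\min\{G_1,G_2\})$. The second term is optimal. We do not claim that the term $m\rho$ is necessary for the mean gap.

### C. A Barrier for Differential Inclusions

Our algorithms make discrete choices and keep them in memory. We now show that a purely continuous-time design in the style of [1] cannot match them. Let $N$ be even and consider
$$f_i=\rho(1-x_i^2)+c_i(t)x_i,\qquad x_i\in[-1,1],\qquad\sum_{i=1}^Nx_i=0. \tag{19}$$
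Take any algorithm, possibly centralized, of the form
$$\dot\xi\in\Phi(\xi,c,\dot c,t),\qquad x=\pi(\xi,c,t)\in[-1,1]^N, \tag{20}$$
where $\xi$ is finite dimensional and $\pi$ is continuous. We assume that $\Phi$ is upper semicontinuous with nonempty compact convex values. We also assume that it grows at most linearly in $\xi$, uniformly for $(c,\dot c,t)$ in compact sets. This class allows convexified signum couplings, estimators, prediction terms, and arbitrary finite gains. No ramp limit is imposed.

*Theorem 4:* For every algorithm (20), every initial state $\xi_0$, and all $\sigma_1,\sigma_2>0$, there are a smooth $c$ with $|c_i|\le\rho$, $|\dot c_i|\le\sigma_1$, and $|\ddot c_i|\le\sigma_2$, and a solution of (20), whose peak gap for (19) is at least $N\rho$.

*Proof:* For large $T$, choose a smooth $\chi$ with compact support in $(0,2T)$ such that $0\le\chi\le1$, $\chi(T)=1$, $\rho|\dot\chi|\le\sigma_1$, and $\rho|\ddot\chi|\le\sigma_2$. For $z\in[-1,1]^N$, put $c^z(t)=\rho\chi(t)z$.

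For these inputs and $t\in[0,2T]$, the elements of $\Phi$ have norm at most $\kappa(1+\|\xi\|)$ for some $\kappa>0$. Let $\mathcal K$ be the set of absolutely continuous paths on $[0,2T]$ starting at $\xi_0$ with
$$\|\dot\xi(t)\|\le\kappa(1+\|\xi_0\|)e^{\kappa t}.$$
It is convex and compact in the uniform norm, and its paths satisfy $1+\|\xi(t)\|\le(1+\|\xi_0\|)e^{\kappa t}$.

To $(\xi,z)\in\mathcal K\times[-1,1]^N$, assign all pairs $(\eta,z')$ with $\eta$ absolutely continuous and
$$\eta(0)=\xi_0,\qquad\dot\eta(t)\in\Phi\big(\xi(t),c^z(t),\dot c^z(t),t\big)\ \text{a.e.},\qquad z'=\pi(\xi(T),\rho z,T).$$
The values lie in $\mathcal K\times[-1,1]^N$. They are convex, and they are nonempty by measurable selection. The graph is closed by the convergence theorem for upper semicontinuous convex-valued inclusions [16, Ch. 1, Sec. 4]. The Kakutani–Fan theorem [17] therefore gives a fixed point.

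This fixed point is a solution of (20) with $c(T)=\rho x(T)$. Consequently,
$$F(x(T),T)=\sum_{i=1}^N\big[\rho(1-x_i(T)^2)+\rho x_i(T)^2\big]=N\rho.$$
Any $v\in\{-1,1\}^N$ with zero sum is feasible, as is $-v$, and their costs are $\pm\sum_ic_i(T)v_i$. Hence $F^*(T)\le0$ and $e(T)\ge N\rho$. Repeat the construction from $\xi(2T)$ on $[2T,4T]$, and so on. ∎

*Remark 3:* By (4), the mean of any optimal plan has gap at most $N\rho$. In the worst case, then, no algorithm (20) improves on simply replacing each cost by its convex envelope. Theorem 4 concerns the peak gap only. If solutions are not unique, it asserts that at least one of them has this gap.

## IV. Numerical Examples

Both examples are direct calculations rather than simulations.

First, take (19) with $N=6$ and $c=0$. Let $\alpha$ and $\beta$ be point masses at $(1,1,1,-1,-1,-1)$ and at its negative. The straight path between them reaches a gap of $6\rho$. Lemma 2 with $k=1$ can produce the schedule
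$$\mathbf 1\to(1,1,0,1,1,0)\to(1,0,0,1,0,0)\to\mathbf 0.$$
Two agents move at a time, the demand holds throughout, and the largest gap is $2\rho=(m+1)\rho$.

Second, take (19) with $N=10^4$, $\rho=1$, $\sigma_1h=10^{-6}$, and $\varepsilon=0.1$. By (9), Algorithm 1 has $e(t)\le98.5$ for all $t\ge2h$. By Theorem 4, no algorithm (20) can guarantee a peak gap below $10^4$ on the same class.

## V. Conclusion

Under Assumptions 1 and 2, the best guaranteed peak gap in nonconvex time-varying resource allocation is $\Theta(m\rho+N\sqrt{\rho\sigma_1h}+N\sigma_1h)$ for $N>m$, with limit $(m+1)\rho$ under slow variation. Neighbor communication and sampled costs suffice to attain it. In the worst case, centralization and full preview gain only a constant factor, while differential inclusions of the form (20) cannot guarantee less than $N\rho$. The optimal gap under a fixed communication budget, and its sharp dependence on the speed of a moving demand, remain open.

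## Appendix A: Proof of Lemma 1

Consider any group of agents with a nonzero null direction. Choose its sign so that the cost does not increase. Some weight decreases, because each agent's changes sum to zero. Move until a weight vanishes, and delete that atom. After finitely many repetitions the group is extreme. By (1), its split agents then have at most $2r$ atoms in total.

In the upward pass, each node applies this reduction to its own atoms together with those received from its children. It forwards the weights, features, and costs of the atoms of the agents that remain split, grouped by agent. This takes $O(r^2)$ numbers.

Null directions vanish on agents that are not split. After the reduction at the root, the whole family is therefore extreme. The downward pass returns the final weights. ∎

## Appendix B: Proof of Lemma 2

For admissible $s$, the number $|U(s)|-\sum_is_i$ is an integer. It is also a sum of at most $m+1$ terms, each less than one. Hence
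$$|U(s)|-\sum_is_i\le m. \tag{21}$$

Write $U=U(s)$. One sweep computes $|U|$ and $\sum_is_i$. If $|U|\le m+k$, take $s^+=\mathbf 0$, and both claims hold.

Otherwise multiply $s$ by $(|U|-m-k)/\sum_is_i$, which lies in $(0,1)$ by (21). Regard the $i$th scaled entry as the weight of an atom with feature $(d_i,1)\in\mathbb R^{m+1}$. Put the remaining weight on an atom with feature zero, and let all costs be zero. Lemma 1 gives an admissible $s^+$ with $U(s^+)\subseteq U$ and $\sum_is_i^+=|U|-m-k$.

Applying (21) to $s^+$ gives $|U(s^+)|\le|U|-k$. Since $\sum_{i\in U}(1-s_i^+)=m+k$, at most $m+k$ entries change from one to zero. Every other exception in claim 2 is fractional in $s$ or in $s^+$. The total is at most $m+k+2(m+1)$. ∎

## Appendix C: Proof of Lemma 3

Let $X=\prod_iX_i$ and $g(x)=\sum_iA_ix_i-b$. Let $E$ be the span of $g(X)$, and let $B>0$ bound $\|g\|$ on $X$. By Assumption 2, there is a finite starting list of points $u^l\in X$ such that the convex hull of the $g(u^l)$ contains a ball of some radius $r_0>0$ about the origin of $E$. This list is fixed in advance and does not depend on the costs.

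Each agent stores its own components of the list. The root learns $g(u^l)$ and $F(u^l,t)$ by sweeps and solves the dual pair of linear programs
$$V=\min_\theta\Big\{\sum_l\theta_lF(u^l,t):\sum_l\theta_lg(u^l)=0\Big\}=\max_{\lambda\in E}\min_l\big[F(u^l,t)+\lambda^Tg(u^l)\big],$$
where $\theta$ ranges over probability vectors.

The root broadcasts an optimal $\lambda$. By local minimization, the agents find a point attaining
$$q(\lambda)=\min_{x\in X}\big[F(x,t)+\lambda^Tg(x)\big]\le D(t).$$
They stop if $V-q(\lambda)\le\varepsilon$. Otherwise they append this point to the list and repeat.

The prices are bounded, since $\min_XF\le V\le\max_XF-r_0\|\lambda\|$. If $(V',\lambda')$ comes after $\lambda$, the appended point and the $B$-Lipschitz continuity of $q$ give
$$V'\le q(\lambda)+B\|\lambda'-\lambda\|\le q(\lambda')+2B\|\lambda'-\lambda\|.$$
The prices at which the procedure does not stop are thus pairwise more than $\varepsilon/(2B)$ apart. So it stops after finitely many rounds.

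The root then broadcasts a basic optimal $\theta$, which has at most $m+1$ nonzero entries. Placing weight $\theta_l$ on $u_i^l$ gives a plan of cost $V\le D(t)+\varepsilon$. Lemma 1 makes it extreme without increasing its cost. ∎
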